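# The memory cost of error-free selective sampling

Claude

*Autonomous unpublished manuscript*

A decision-maker that may consult an expert, but may never be wrong, must remember enough of the past to justify every decision it makes alone. For homogeneous linear separators and Gaussian instances in $\mathbb R^d$, Banerjee, Halpern and Peters showed that asking whenever in doubt takes $\Theta(d^{3/2}\log T)$ requests over $T$ rounds. Their implementation stores about $d^{3/2}$ past instances. We determine how far this memory can be reduced. Suppose that the instances are standard Gaussian, $d$ is large, $T\ge d^4$ and $d\le S\le d^2$. We prove that every moderator with $S$ bits of memory that errs with probability zero on every target makes at least
$$(d^2/S)^{3/2}\cdot d^{3/2}\log T$$
requests in expectation, up to a factor polylogarithmic in $d$. With unrestricted computation, this bound is attained up to such a factor once $S\ge d\log^8 d+Cd\log T$. The loss comes from insisting on certainty. For $T\le e^d$, a moderator allowed to err with probability $e^{-d}$ has cost $O(d^{3/2}\log T)$ with only $O(d\log T)$ bits.

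Additional Key Words and Phrases: Selective sampling, reliable learning, bounded memory, streaming lower bounds.

## 1 INTRODUCTION

Deciding by precedent requires keeping the precedents, or something that can replace them. Two examples show the difficulty.

**Vignette 1.** *Ines is a judge who rules on her own only when earlier rulings of the high court force the outcome. Her library is full. She would like to replace it by a short digest, without ever contradicting the high court and without referring many more cases.*

**Vignette 2.** *Omar maintains a content filter on a small device. The device can hold a weight vector and little else, and it forwards doubtful posts to a reviewer. Omar's contract demands that its own decisions be correct with certainty. He wonders whether "with overwhelming probability" would have been any cheaper.*

Banerjee, Halpern and Peters [3] model such situations as selective sampling, in which a *moderator* either classifies an instance or asks an *expert*. They study the CAL algorithm [5], which asks exactly when the earlier labels leave the answer open. For Gaussian instances and homogeneous linear separators, they show that its expected cost is $\Theta(d^{3/2}\log T)$. They also give an implementation that retains about $d^{3/2}$ instances, or $d^{5/2}$ numbers. In their discussion, they suggest that the burden of memory and computation may be one reason why real decision-makers do not behave like CAL.

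An error-free moderator cannot ask less often than CAL, but it could hope to remember much less. After all, a hypothesis consists of just $d$ numbers, and such a hypothesis can be learned by storing little else [7]. We show that this hope fails, and we find the exchange rate between memory and advice. Up to logarithmic factors and for polynomial horizons, $d^2$ bits suffice to match CAL. Dividing that memory by $K\le d$ multiplies the number of requests by $K^{3/2}$. Thus Ines pays for any digest much shorter than $d$ precedents. Omar's device needs about $d^3$ requests, where overwhelming probability would have needed at most about $d^{3/2}$.

### 1.1 Our model

In round $t\in[T]$, the moderator receives an instance $X_t\sim N(0,I_d)$, independent of the past. Its label is $Y_t=\operatorname{sign}\langle w^*,X_t\rangle$, where the *target* $w^*$ is an unknown unit vector. The moderator either outputs a label or asks for advice, and it sees $Y_t$ only if it asks. As in [3], the cost $C_T$ is the number of mistakes plus the number of requests. Any known invertible covariance reduces to this case by a linear change of variables.

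An *$S$-bit moderator* carries a state in $\{0,1\}^S$ from one round to the next, starting from a fixed state. Its action is a measurable function of the state, $t$, $X_t$ and a random seed. Its next state is a measurable function of these and of the advice, if any. The seed may be reread at no charge, and computation within a round is unrestricted. The moderator is *error-free* if, for every target, it makes a mistake with probability zero.

Throughout, $\lambda=\ln d$, and $d$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P_F$ for orthogonal projection onto a subspace $F$.

## 2 RESULTS

### 2.1 Bounds on Cost

Our main result is a lower bound that holds at every target.

**Theorem 1.** *Let $d\le S\le d^2$ and $T\ge d^4$. For every error-free $S$-bit moderator and every target,*
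$$\mathbb E\,C_T\ \ge\ c\,\lambda^{-41}\,\frac{d^{9/2}}{S^{3/2}}\,\log T .$$

It is tight apart from the power of $\lambda$.

**Theorem 2.** *Let $T\ge d^4$ and $d\lambda^8+Cd\log T\le S\le d^2$. There is an error-free $S$-bit moderator such that, for every target,*
$$\mathbb E\,C_T\ \le\ C\,\lambda^{20}\,\frac{d^{9/2}}{S^{3/2}}\,\log T .$$

An exponentially small chance of error removes the trade-off.

**Proposition 1.** *Let $d^4\le T\le e^d$. There is a moderator with $O(d\log T)$ bits that, for every target, has expected cost $O(d^{3/2}\log T)$ and makes no mistake with probability at least $1-e^{-d}$.*

To see where the exponent comes from, put $K=d^2/S$ and ignore logarithms. The moderator of Theorem 2 can certify its estimate along only $d/K$ coordinates at a time. It therefore needs $K$ batches of instances. The $K$ certified errors add in squares, which loses another factor $\sqrt K$.

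Theorem 1 says that both losses are unavoidable. It rests on the following statement about streams, in which the set $J$ accounts for the first loss and the tolerance $\eta$ for the second.

**Theorem 3.** *Let $S\ge d$, $n\le d^4$, and $J\subseteq[n]$ with $|J|\le d^3/(S\lambda^{20})$. Put $\eta=\lambda^{20}\sqrt S/d$. Consider a machine with at most $2^S$ states that reads $z_1,\dots,z_n\in\mathbb R^d$ by measurable updates $M_i=f_i(M_{i-1},z_i)$, from a fixed state $M_0$. For each $i$, fix a null set of forbidden values of $z_i$.*

*Say that a state $M$ admits a vector $v$ if $|v|\le1$ and some stream that has no forbidden values ends in $M$ and satisfies*
$$|\langle z_i,v\rangle|<\eta\quad(i\in[n]),\qquad |\langle z_i,v\rangle|<d^{-7}\quad(i\in J).$$
*Let $Z_0,\dots,Z_n$ be independent standard Gaussian vectors, and let $M_n$ be the state after reading $Z_1,\dots,Z_n$. With probability $1-o(1)$, the state $M_n$ admits some $v$ with $\langle v,Z_0\rangle\ge\sqrt d/20$.*

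Here and below, $o(1)$ refers to $d\to\infty$, uniformly in all other data. We prove Theorem 2 and Proposition 1 in Section 5.1, and Theorem 3 in Section 5.2.

**Proof of Theorem 1.** For almost every seed, the moderator almost surely makes no mistake on any target with a rational direction vector. Fix such a seed.

Call two instances equivalent if they produce the same action and the same next state in every round, from every state, and for either advice. There are finitely many classes. Call an instance *regular* if each of its neighborhoods meets its class in positive measure. Almost every instance is regular.

Suppose that the moderator erred on a sequence of regular instances, for a target orthogonal to none of them. A nearby rational target would assign the same labels. Perturbing the instances within their classes would then give a mistake with positive probability. Hence there are no such errors.

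Fix a round $t$, and set
$$N=d^4S^{-3/2}\lambda^{-41},\qquad r=N/t .$$
Write $X_i=\xi_iw^*+Z_i$ with $Z_i\perp w^*$. We will apply Theorem 3 in the space $(w^*)^\perp$, of dimension $d-1$, and $\eta$ denotes the corresponding tolerance.

Call $i<t$ *relevant* if $|\xi_i|\le2r\sqrt d$. Let $J$ be the set of relevant $i$ with $|\xi_i|\le r\eta$. The density of $|\xi_i|$ is at most 1, so we have the following bounds on expectations.

- The expected number of relevant indices is at most $2N\sqrt d\le d^3$.
- The expected size of $J$ is at most $N\eta\le2d^3/(S\lambda^{21})$.
- The expected number of $i<t$ with $|\xi_i|\le r(d-1)^{-7}$ is at most $N(d-1)^{-7}=o(1)$.
- The expected number of irrelevant $i<t$ with $|\xi_i|\le r|Z_i|$ is at most $N\,\mathbb E(|Z_1|-2\sqrt d)_+=o(1)$.

So, with probability $1-o(1)$, the size conditions of Theorem 3 hold and there are no indices of the last two kinds.

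Condition on all $\xi_i$ with $i<t$ and on the irrelevant $Z_i$. The moderator is now a machine that reads the relevant $Z_i$, which remain independent Gaussians. Whenever it asks, it receives the advice $\operatorname{sign}\xi_i$. Forbid the values of $Z_i$ that make $X_i$ irregular. By Fubini's theorem, these sets are almost surely null.

By Theorem 3, with probability $1-o(1)$ the state before round $t$ admits some $v\perp w^*$ with $\langle v,Z_t\rangle\ge\sqrt{d-1}/20$. The corresponding stream gives a regular history that leads to this state. Throughout that history $r|\langle z_i,v\rangle|<|\xi_i|$, so both $w^*+rv$ and $w^*-rv$ assign the labels $\operatorname{sign}\xi_i$.

If $|\xi_t|<r\sqrt{d-1}/20$, these two targets disagree on $X_t$, and the moderator must ask. Since $\xi_t$ is independent of everything else, the moderator asks in round $t$ with probability at least $c\min\{1,N\sqrt d/t\}$. Finally, $1\le N\sqrt d\le d^3\le T^{3/4}$, so summing over $t$ gives $\mathbb E\,C_T\ge cN\sqrt d\log T$. □

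## 3 RELATED WORK

Learning without mistakes, at the price of sometimes abstaining, goes back to Rivest and Sloan [18]. El-Yaniv and Wiener [9] relate it to the CAL algorithm of Cohn, Atlas and Ladner [5]. The analysis in [3] gives the cost of CAL in our setting. It places no restriction on memory.

The closest work on bounded memory is by Hopkins, Kane, Lovett and Moshkovitz [12]. They construct error-free active learners whose memory, counted in stored points, does not grow with the accuracy. Their examples are rectangles, decision trees and planar halfspaces, and they use queries richer than labels. Our question concerns label queries in high dimension, and our lower bound covers arbitrary encodings of the past into bits.

Several memory lower bounds apply even to learners that may err. Raz [17] proved that learning parities needs quadratic memory or exponentially many samples. Dagan, Kur and Shamir [6] proved a quadratic bound for separating a specially constructed data set in one pass. Their instances are not an i.i.d. Gaussian sample. For Gaussian linear regression, Sharan, Sidford and Valiant [19] showed that subquadratic memory slows convergence to high accuracy, and a recent preprint [15] obtains an $\Omega(d\log(1/\epsilon))$ sample bound. An argument that tolerates a small probability of error cannot give Theorem 1, because of Proposition 1. We know of no earlier trade-off between memory and advice for error-free learning of Gaussian halfspaces.

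Our proofs borrow several ideas. Proposition 1 is a variant of known margin-based methods [2, 7], and its estimator uses the Gaussian rejection sampling of Diakonikolas, Kane and Stewart [8]. We include it for contrast. The certificate in Theorem 2 uses a random-matrix inequality of Garnaev–Gluskin type [10, 4]. In the lower bound, Lemma 4 uses Maurey's sampling argument [16], and Lemma 5 follows the density-restoring arguments of communication complexity [11]. The resampling in Lemma 8 is a geometric analogue of proofs of the spread lemma for set systems [1, 14].

## 4 DISCUSSION

A moderator with little memory can find a very accurate hypothesis. Its difficulty is that the same memory state could also have arisen from a history with a quite different explanation. Such a history may be extremely unlikely, but an error-free moderator has to allow for it. Theorems 1 and 2 measure the resulting cost, and so give one precise form to the concern about memory raised in [3].

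Three limitations should be kept in mind.

1. We have not optimized the powers of $\log d$, and the bounds are asymptotic in $d$.
2. The moderator of Theorem 2 checks a condition on all $k$-row submatrices of a stored matrix, where $k$ is about $S/d$. Done directly, this takes time exponential in $k$. We do not know whether the whole trade-off can be attained in polynomial time.
3. Memory is measured in bits. Theorem 1 covers stored precedents of finite precision, but not registers holding exact real numbers.

## 5 ALGORITHMS AND PROOFS

We use the following standard facts [13, 20, 21].

**(F1)** The standard Gaussian measure satisfies $\gamma(A)\gamma(A')\le e^{-\operatorname{dist}(A,A')^2/4}$. A 1-Lipschitz function exceeds its median by $u$ with probability at most $e^{-u^2/2}$.

**(F2)** Let $\Gamma$ be an $N\times p$ standard Gaussian matrix and let $A$ be fixed. Then $\|A\Gamma\|\le\|A\|_F+(\sqrt p+u)\|A\|$, except with probability $e^{-u^2/2}$. If $N\ge p$, all singular values of $\Gamma$ are within $\sqrt p+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$.

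**(F3)** Call a random vector $W\in\mathbb R^p$ *$a$-subgaussian* if $\mathbb E\,e^{\langle W,y\rangle}\le e^{a|y|^2}$ for all $y$. Such a vector satisfies $\Pr(|W|\ge u)\le5^pe^{-u^2/(16a)}$. For matrices, we use this definition with the Frobenius norm.

**(F4)** (Strassen.) Let $\nu,\gamma$ be probability measures on a Euclidean space, and let $A^u$ be the closed $u$-neighborhood of $A$. If $\nu(A)\le\gamma(A^u)+\delta$ for all closed $A$, then some coupling of $\nu$ and $\gamma$ has distance greater than $u$ with probability at most $\delta$.

### 5.1 A Moderator with Little Memory

An error-free moderator knows the label of every past instance, since it either inferred the label or asked for it. We can therefore describe our subroutines as reading labeled instances. The first one estimates the target.

**Lemma 1.** *For $0<\sigma<1$, there is a procedure that uses $O(d\log(d/\sigma))$ bits and reads $O(d/\sigma)$ labeled instances in expectation. With probability at least $1-e^{-3d}$, it returns a unit vector $\hat w$ with $|\hat w-w^*|\le\sigma$.*

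**Proof.** Let $q=\lceil\log_2(1/\sigma)\rceil$, and start from any unit vector $\hat w$. In step $j=0,\dots,q-1$, put $s=2^{-j}$ and $A=I-(1-s)\hat w\hat w^\top$. Keep an instance $X$ with probability $\exp(-\frac12(s^{-2}-1)\langle X,\hat w\rangle^2)$.

An instance is kept with overall probability $s$. For a kept instance, $X'=A^{-1}X$ is standard Gaussian and $Y=\operatorname{sign}\langle X',Aw^*\rangle$. Hence $\sqrt{\pi/2}\,YX'$ has mean $Aw^*/|Aw^*|$ and subgaussian deviations.

Average this vector over $C(d+q-j)$ kept instances. By (F3), the error $e$ has norm below any prescribed constant, except with probability $\frac12e^{-3d-(q-j)}$. Apply $A^{-1}$ to the average and normalize to obtain the new $\hat w$.

For $j=0$, the new error is $O(|e|)$. For $j\ge1$, assume inductively that $|\hat w-w^*|\le s$. Then $|Aw^*|\le2s$, so the new vector is proportional to
$$w^*+a\hat w+b=(1+a)w^*+a(\hat w-w^*)+b,\qquad |a|\le2|e|,\quad |b|\le2s|e| .$$
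Its error is therefore $O(s|e|)$, which we make at most $s/4$.

Round the entries of the summands to multiples of $d^{-2}$, and round each new $\hat w$ to within $s/4$. Return an arbitrary unit vector if a running sum exceeds a suitable polynomial in $d+q$. This has probability at most $\frac12e^{-3d-(q-j)}$ in step $j$. The memory and error bounds follow, and the expected number of instances is $\sum_jC(d+q-j)2^j=O(d/\sigma)$. □

The second subroutine certifies an estimate. Its soundness does not depend on the distribution of the instances.

**Lemma 2.** *Let $1\le k\le d$, $K=\lceil d/k\rceil$ and $0<h\le1$. There is a test of a given unit vector $\hat w$ that uses $O(kd\lambda^7)$ additional bits and reads $O(Kd\lambda^6/h)$ labeled instances in expectation. Writing $\Delta=P_{\hat w^\perp}w^*$, it has two properties.*

1. *Whenever it accepts, $|\Delta|\le3\lambda^2\sqrt K\,h$.*
2. *If $|\hat w-w^*|\le h/\lambda$, it accepts with probability $1-o(1)$.*

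**Proof.** Keep the instances with $h/2\le|\langle X,\hat w\rangle|\le h$, which occur with probability $\Theta(h)$. From each, form the *row* $z=YP_{\hat w^\perp}X+\zeta\hat w$, where $\zeta$ is a fresh standard Gaussian. Since $Y\langle X,w^*\rangle\ge0$, every row satisfies
$$\langle z,\Delta\rangle\ge-h. \tag{1}$$
Under the hypothesis of property 2, $Y=\operatorname{sign}\langle X,\hat w\rangle$ except with probability $e^{-c\lambda^2}$ per kept instance. In that case, polynomially many rows are within total variation distance $o(1)$ of independent standard Gaussians.

*A fixed matrix.* Let $N=\lceil d\lambda^5\rceil$. There is a $k\times N$ sign matrix $\Omega$ with $\|\Omega\|\le C\sqrt N$ such that
$$\sqrt k\,|s|\le C|\Omega s|+C\sqrt\lambda\,\|s\|_1\qquad(s\in\mathbb R^N). \tag{2}$$
Indeed, put $q=\lfloor ck/\lambda\rfloor$. If $q=0$, then (2) is trivial. Otherwise a random sign matrix satisfies $|\Omega s|/(\sqrt k|s|)\in[\frac12,2]$ for all nonzero $q$-sparse $s$, with high probability [4]. Split a general $s$ into pieces $s^{(0)},s^{(1)},\dots$ of $q$ coordinates each, in decreasing order of magnitude. Then $\sum_{j\ge1}|s^{(j)}|\le\|s\|_1/\sqrt q$, and (2) follows from the triangle inequality.

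*One stage.* A stage starts with a $d\times p$ matrix $B$, where $p\le6k\lambda$ and $\|B\|\le1$. It reads $N$ rows, which form a matrix $Z$. It stores only $B$, $ZB$, and the sums needed to compute
$$B'=\lambda^2\left[\,B-\tfrac1NZ^\top ZB,\ \ \tfrac1NZ^\top\Omega^\top,\ \ \tfrac1NZ^\top\mathbf 1\,\right].$$
It rejects unless $\|B'\|\le1$ and every $k$ rows of $ZB$ have operator norm at most $\lambda\sqrt k$.

For Gaussian rows, (F2) and a union bound give $\|B'\|\le C\lambda^2\sqrt{d/N}\le\frac12$, and give norm at most $C\sqrt{k\lambda}$ for every $k$ rows of $ZB$. These bounds fail with probability at most $d^{-2}$.

Suppose that the stage does not reject, and let $s=Z\Delta$. By (1), $\|s\|_1\le\langle\mathbf 1,s\rangle+2Nh$. Splitting $s$ as above into pieces of size $k$, and then using (2), gives
$$|(ZB)^\top s|\le\lambda\big(\sqrt k|s|+\|s\|_1\big)\le C\lambda^{3/2}\big(|\Omega s|+|\langle\mathbf 1,s\rangle|+Nh\big).$$
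Now $B^\top\Delta=(B-\frac1NZ^\top ZB)^\top\Delta+\frac1N(ZB)^\top s$. It follows that
$$|B^\top\Delta|\le\tfrac12|B'^\top\Delta|+\lambda^2h. \tag{3}$$

*The test.* Split the coordinates into $K$ groups of size at most $k$, and handle the groups one after another. For a group, let the columns of $B$ be its coordinate vectors. Run $\lceil2\lambda\rceil$ stages, replacing $B$ by $B'$ after each. A stage adds $k+1$ columns, so $p\le6k\lambda$ throughout. Accept if no stage rejects. Property 2 follows by a union bound over the stages.

To bound the precision, reject any row of norm above $2\sqrt d$, and round the entries of the rows and of each $B'$ to multiples of $d^{-10}$. This adds at most $d^{-7}|\Delta|$ to the right side of (3) and does not affect property 2. Every stored number now has $O(\lambda)$ bits, for a total of $O(Np\lambda)=O(kd\lambda^7)$.

Iterating (3) bounds the norm of $\Delta$ on each group by $2\lambda^2h+2|\Delta|/d$. Thus $|\Delta|\le\sqrt K(2\lambda^2h+2|\Delta|/d)$, which gives property 1. The test uses $O(KN\lambda)$ rows in all. □

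**Proof of Theorem 2.** Take $k=\lfloor S/(d\lambda^8)\rfloor$, and put $r_j=2^{-j}/\sqrt d$. The moderator works in phases $j=1,\dots,\lceil\log_2T\rceil$.

In phase $j$, let $h=r_j/(3\lambda^2\sqrt K)$. Run Lemma 1 with $\sigma=h/\lambda$, test the result with Lemma 2, and repeat until the test accepts. The phase ends with a vector $\hat w$ for which $|P_{\hat w^\perp}w^*|\le r_j$ is certain. Its expected length is $O(K^{3/2}d\lambda^8/r_j)$.

During phase 1, always ask. Afterwards, use the most recently accepted vector $\hat w$ and its radius $r$. If $|\langle X,\hat w\rangle|>2r|X|$, the label of $X$ is $\operatorname{sign}\langle X,\hat w\rangle\cdot\operatorname{sign}\langle w^*,\hat w\rangle$. Ask about the first such instance to learn the second factor, and classify the later ones. Ask about all other instances. This moderator makes no mistakes.

Apart from one request per phase, the probability of asking in a round of phase $j$ is $O(r_j\sqrt d)$. By Wald's identity, each phase has expected cost $O(K^{3/2}d^{3/2}\lambda^8)$. The rounds after the last phase cost $O(1)$ in expectation. Since $K\le4d^2\lambda^8/S$, the cost bound follows. The memory used is $O(kd\lambda^7+d\log T)$, which is at most $S$. □

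**Proof of Proposition 1.** Use the same moderator, but let phase $j$ consist of one run of Lemma 1 with $\sigma=r_j$, and omit the test. A phase has expected length $O(d/r_j)$, so it makes $O(d^{3/2})$ requests in expectation. There are no mistakes unless some run fails, which has probability at most $2de^{-3d}\le e^{-d}$. Mistakes add at most $2dTe^{-3d}\le1$ to the expected cost. □

### 5.2 Forging a History

We now prove Theorem 3. We call the vectors of a stream *rows*. Rows in $J$ are *tight*, and the others are *loose*.

If $S>d^2/\lambda^{19}$, the actual stream suffices. In this case $|J|\le d/\lambda$ and $\eta\ge\lambda^{10}$. Let $v$ be the projection of $Z_0/(2\sqrt d)$ onto the orthogonal complement of the tight rows. It is independent of the loose rows, and it has all the required properties with probability $1-o(1)$.

Assume from now on that $S\le d^2/\lambda^{19}$, and set
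$$k=\frac Sd,\qquad R=\lceil k\lambda^4\rceil,\qquad m=\Big\lfloor\frac d{\lambda^{10}}\Big\rfloor,\qquad \Lambda=\frac d{\lambda^4},\qquad \kappa=\sqrt{1-\lambda^{-2}} .$$
Note that $S\le R\Lambda$ and $\lambda^4\le R\le d/\lambda^2$.

The proof has two main steps. First we forge a stream whose rows all have small projections on one large subspace, although the machine's state has its usual distribution. This takes care of the loose rows. Then we replace the stream, block by block, so that the tight rows are almost exactly orthogonal to one common vector.

#### The forged stream

Let $\ell=\lfloor d/4\rfloor$. Let $H_1$ be the span of the first $2\ell$ coordinates, and let $H_2=H_1^\perp$. Let $G$ be a $2\ell\times\ell$ standard Gaussian matrix, and let $L\subset H_1$ be its column space.

We generate the rows in order. Suppose that $(G,M_{i-1})$ has been defined. Given a value of $M_{i-1}$ that has probability at least $e^{-S}$, the law of $G$ is at most $e^S$ times the Gaussian law. By (F1), the hypothesis of (F4) then holds with $u=\sqrt{12S}$ and $\delta=e^{-S}$. So we can couple this conditional law with a standard Gaussian matrix $G_i$ such that $\|G-G_i\|_F\le\sqrt{12S}$, except with probability $e^{-S}$. The remaining values of $M_{i-1}$ have total probability at most $(2/e)^S$, and for them we use any coupling.

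Draw $G_i$ from this coupling, given $(G,M_{i-1})$, using fresh randomness. By construction, $G_i$ is a standard Gaussian matrix *independent of $M_{i-1}$*. Let $Q_i$ be the projection onto the orthogonal complement in $H_1$ of the columns of $G_i$. Put
$$Z_i=\chi_i\Theta_i+\Xi_i,\qquad M_i=f_i(M_{i-1},Z_i).$$
Here $\Theta_i$ is uniform on the unit sphere of the range of $Q_i$, the variable $\chi_i^2$ is chi-square with $2\ell$ degrees of freedom, and $\Xi_i\sim N(0,P_{H_2})$. All three are drawn with fresh randomness.

The range of $Q_i$ is a uniformly random subspace of $H_1$, independent of $M_{i-1}$. Hence $Z_i$ is standard Gaussian and independent of $M_{i-1}$. By induction, **$M_n$ has the same law as under a genuine Gaussian stream.** It therefore suffices to prove Theorem 3 with the state produced by the forged stream.

Given $Q_i$, the $2p$-th moment of $\chi_i\Theta_i$ in a unit direction in the range of $Q_i$ is
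$$(2p-1)!!\prod_{0\le j<p}\frac{2\ell+2j}{\ell+2j}\le2^p(2p-1)!! .$$
Consequently,
$$\mathbb E\big[e^{\langle Z_i,y\rangle}\mid G,\ \text{the past},\ Q_i\big]\le\exp\big(|Q_iy|^2+|P_{H_2}y|^2\big)\le e^{|y|^2}. \tag{4}$$

Divide $[n]$ into at most $|J|/m+1$ consecutive *blocks*, each with at most $m$ tight rows. The number of blocks is at most $d/(8R)$. Call the data $(Q_i,Z_i)$ of a block *typical* if no row is forbidden and the following hold.

- **(T1)** $\|Q_iP_L\|_F\le C\sqrt k$ for every $i$ in the block.
- **(T2)** $|P_LZ_i|\le\lambda\sqrt k$ for every $i$ in the block.
- **(T3)** Any $m$ or fewer rows of the block have operator norm at most $C\sqrt d$.

Let $\nu_b$ be the law of the data of block $b$, given $G$ and the state at the start of the block. Let $\mathcal A_b$ be the set of typical data that lead from that state to the realized state at the end of the block.

**Lemma 3.** *With probability $1-o(1)$, $\nu_b(\mathcal A_b)\ge e^{-S}$ for every block $b$.*

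**Proof.** We first show that all blocks are typical with probability $1-o(1)$. Each row has a Gaussian marginal, so it is almost surely not forbidden.

By (F2), the least singular value of $G$ is at least $c\sqrt d$, except with probability $e^{-cd}$. Since $Q_iG=Q_i(G-G_i)$, the coupling gives (T1).

Given (T1), inequality (4) and Minkowski's inequality bound the $L^p$ norm of $|P_LZ_i|^2$ by $Cpk$. So (T2) fails with probability at most $e^{-c\lambda^2}$ per row.

By (4), each fixed combination of rows with a unit coefficient vector is 1-subgaussian. Applying (F3) to a net of $m$-sparse coefficient vectors, of size $e^{O(m\lambda)}$, gives (T3).

Finally, there are at most $2^S$ end states. So the probability that block $b$ is typical and yet $\nu_b(\mathcal A_b)<e^{-S}$ is at most $2^Se^{-S}$. Take a union bound over the blocks. □

From now on, fix $G$ and the states at the block boundaries so that the conclusion of Lemma 3 holds. Any choice of one element from each $\mathcal A_b$ concatenates to a stream that ends in $M_n$. Under each $\nu_b$, inequality (4) holds and the vectors $\Xi_i$ are independent Gaussians.

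#### Few directions can be certified

Within a block, write $Z$ for the matrix of rows. Put $\beta_i=d^{-8}$ for tight rows and $\beta_i=\lambda^6$ for loose rows, and define
$$\mathcal C(Z)=\{y:|\langle Z_i,y\rangle|\le\beta_i\text{ for all }i\},\qquad \|a\|_\beta=\sum_i\beta_i|a_i| .$$
Let $F$ be a subspace, let $\rho>0$, and let $y$ be the point of $\rho\,\mathcal C(Z)\cap F$ nearest to a given $x\in F$. The optimality conditions for projection onto a polyhedron give a vector $a$ with
$$x-y=P_FZ^\top a,\qquad \langle x-y,y\rangle=\rho\|a\|_\beta. \tag{5}$$

The next lemma shows that $R$ such vectors are very unlikely to form a triangular system. We will use it twice.

**Lemma 4.** *Let $\Xi$ and $W$ be random matrices, arbitrarily dependent, with rows indexed by a block. Suppose that $\Xi$ is standard Gaussian with at least $d/4$ columns, and that $W$ is 25-subgaussian with $R$ columns. Consider the event that all rows of $\Xi$ and $W$ have norm at most $C\sqrt d$, and that some matrix $A$ with columns $a_1,\dots,a_R$ satisfies*
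$$\|a_s\|_\beta\le1\ \ (s\in[R]),\qquad \|\Xi^\top A\|_F\le\sqrt R/\lambda,\qquad \|W^\top A-U\|_F\le\sqrt R/\lambda$$
*for some upper triangular $U$ with unit diagonal. This event has probability at most $\exp(-Rd/\lambda^3)$.*

**Proof.** We first discretize $A$. Round the tight coordinates of each $a_s$ toward zero, to multiples of $d^{-2}$. The loose part of $a_s$ lies in the convex hull of $0$ and the vectors $\pm\lambda^{-6}e_i$. Replace it by the average of $m$ independent samples from a corresponding convex combination. The expected squared change in $(\Xi^\top a_s,W^\top a_s)$ is at most $Cd/(\lambda^{12}m)=O(\lambda^{-2})$.

Thus we may assume that $A$ belongs to a fixed set of $e^{O(Rm\lambda)}$ matrices, at the price of replacing $\sqrt R/\lambda$ by $C\sqrt R/\lambda$. The columns have $\ell_1$ norm at most $d^8+1$, so on the event we also have $\|U\|\le d^{10}$.

Fix such an $A$, and put $q=\lceil R/\lambda^2\rceil$. There are two cases.

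*Case 1: $A$ has at least $q$ singular values of size at least $\sqrt{\lambda/d}$.* Then $\|\Xi^\top A\|_F^2$ is at least $\lambda/d$ times a chi-square variable with at least $qd/4$ degrees of freedom. On the event, that variable is at most $Cqd/\lambda$. This has probability at most $e^{-cqd}$.

*Case 2: $A$ has fewer than $q$ such singular values.* Let $\Pi$ be the projection that removes the top $q$ right singular directions of $A$, so that $\|A\Pi\|\le\sqrt{\lambda/d}$. Since $\det U=1$ and $\|U\|\le d^{10}$, the smallest $R-q$ singular values of $U$ have geometric mean at least $d^{-10q/(R-q)}=1-o(1)$. The matrix $U\Pi$ differs from $U$ by a matrix of rank at most $q$. Hence $\|U\Pi\|_F^2\ge(1-o(1))R$, and on the event $\|W^\top A\Pi\|_F\ge\sqrt R/2$.

But $W^\top A\Pi$ is $(25\lambda/d)$-subgaussian. By (F3), this has probability at most $5^{R^2}e^{-cRd/\lambda}$.

Both bounds are at most $e^{-cRd/\lambda^2}$. A union bound over the $e^{O(Rd/\lambda^9)}$ choices of $A$ completes the proof. □

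We next remove the directions that the machine may have certified.

**Lemma 5.** *There are a subspace $F$ of codimension at most $d/8$ and subsets $\mathcal A_b'\subseteq\mathcal A_b$ with $\nu_b(\mathcal A_b')\ge e^{-2R\Lambda}$ such that the conditional laws $\mu_b=\nu_b(\,\cdot\mid\mathcal A_b')$ satisfy*
$$\mu_b\{\operatorname{dist}(u,\mathcal C(Z)\cap F)>\kappa\}\le e^{-\Lambda}\qquad\text{for every unit }u\in F. \tag{6}$$

**Proof.** Start with $F=\mathbb R^d$ and $\mathcal A_b'=\mathcal A_b$. While some pair $(b,u)$ violates (6), intersect $\mathcal A_b'$ with the event in (6), and then replace $F$ by $F\cap u^\perp$. It suffices to show that no block is chosen $R$ times.

Suppose that $b$ is the first block to be chosen $R$ times, and stop at that moment. The codimension of $F$ is at most $d/8$, and $\nu_b(\mathcal A_b')\ge e^{-S-R\Lambda}\ge e^{-2R\Lambda}$. Let $u_1,\dots,u_R$ be the orthonormal vectors chosen for $b$, and let $F_s$ be the subspace from which $u_s$ was chosen.

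For data in $\mathcal A_b'$, apply (5) to $u_s\in F_s$ with $\rho=1$, obtaining $y_s$ and $a_s$. We have
$$1=|u_s-y_s|^2+2\|a_s\|_\beta+|y_s|^2,\qquad |u_s-y_s|>\kappa .$$
Thus $\|a_s\|_\beta\le1$ and $|y_s|\le1/\lambda$.

Let $W=Z[u_1,\dots,u_R]$, which is 1-subgaussian by (4). For $s'\ge s$ we have $u_{s'}\in F_s$, so
$$(W^\top A)_{s's}=\langle u_{s'},u_s-y_s\rangle=\delta_{s's}-\langle u_{s'},y_s\rangle .$$
Therefore $W^\top A$ is within $\sqrt R/\lambda$ of an upper triangular matrix with unit diagonal.

Let $\Xi$ consist of the coordinates of the rows in an orthonormal basis of $F\cap H_2$. It is standard Gaussian under $\nu_b$ and has at least $d/4$ columns. Since $F\subseteq F_s\cap u_s^\perp$, we have $|\Xi^\top a_s|\le|y_s|\le1/\lambda$. Condition (T3) bounds the row norms. Lemma 4 now gives $\nu_b(\mathcal A_b')\le e^{-Rd/\lambda^3}<e^{-2R\Lambda}$, a contradiction. □

Fix this $F$. Put $E=L\cap F$, so that $\dim E\ge d/9$, and put $\rho=\lambda^2\sqrt R$. A random vector in $E$ already comes close to satisfying the constraints of each block.

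**Lemma 6.** *Fix $b$, and let $x\sim N(0,P_E)$. With probability at least $1-d^{-2}$ over $x$, the data satisfying*
$$\operatorname{dist}(x,\rho\,\mathcal C(Z)\cap F)\le2\rho,\qquad \max_i|\langle Z_i,x\rangle|\le\rho \tag{7}$$
*have $\mu_b$-measure at least $1/4$.*

**Proof.** For given data, call $x$ *far* if $\operatorname{dist}(x,\rho\,\mathcal C(Z)\cap F)>\rho$. Call the data *bad* if $x$ is far with probability at least $1/2$. We claim that bad data have $\mu_b$-measure less than $1/2$.

Fix bad data in $\mathcal A_b'$, and draw independent copies $x_1,\dots,x_R$ of $x$. Let $\Gamma$ be the matrix with these columns. If $x_s$ is far, (5) gives a vector $a$ with
$$\langle x_s,Z^\top a\rangle=|P_FZ^\top a|^2+\rho\|a\|_\beta\ge\rho\big(|P_FZ^\top a|+\|a\|_\beta\big)>0 .$$
Rescaling yields a vector $a_s$, depending only on the data and $x_s$, such that
$$\langle x_s,Z^\top a_s\rangle=\sqrt R,\qquad |P_FZ^\top a_s|+\|a_s\|_\beta\le\lambda^{-2}.$$
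If $x_s$ is not far, put $a_s=0$. Consider three events.

1. All the $x_s$ are far. This has probability at least $2^{-R}$.
2. The entries of $(Z\Gamma)^\top A/\sqrt R$ below the diagonal have Frobenius norm at most $\sqrt R/\lambda$. Given $x_1,\dots,x_{s-1}$, those entries in row $s$ are centered and jointly Gaussian, with total variance at most $\lambda^{-4}$. Their sum of squares $V_s$ thus satisfies $\mathbb E[e^{\lambda^4V_s/4}\mid x_1,\dots,x_{s-1}]\le\sqrt2$. So this event fails with probability at most $2^{R/2}e^{-R\lambda^2/4}\le8^{-R}$.
3. $\|Q_i\Gamma\|\le5\sqrt R$ for all $i$. By (T1) and (F2), this fails with probability at most $ne^{-9R/2}\le8^{-R}$.

All three hold with probability at least $4^{-R}$. If the claim were false, averaging would give a fixed $\Gamma$ for which all three hold on a subset of $\mathcal A_b'$ of $\nu_b$-measure at least $\frac124^{-R}e^{-2R\Lambda}$.

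For this $\Gamma$, let row $i$ of $W$ be $\Gamma^\top Z_i/\sqrt R$ if $\|Q_i\Gamma\|\le5\sqrt R$, and zero otherwise. The columns of $\Gamma$ lie in $H_1$, so (4) shows that $W$ is 25-subgaussian. Its rows have norm at most $5|Z_i|$. Take $\Xi$ as in Lemma 5, using the final $F$. The event of Lemma 4 then holds on a set of measure greater than $e^{-Rd/\lambda^3}$. This contradiction proves the claim.

For data in $\mathcal A_b'$ that are not bad, (F1) shows that the first condition in (7) fails with probability at most $e^{-\rho^2/2}$. By (T2), each $\langle Z_i,x\rangle$ has variance at most $\lambda^2k\le\rho^2/\lambda^6$. So (7) fails with probability at most $d^{-3}$, and Markov's inequality completes the proof. □

#### Satisfying the constraints

Fix $b$ and an $x\in E$ for which the conclusion of Lemma 6 holds. Let $\mu$ be the restriction of $\mu_b$ to the data satisfying (7). Its total mass is at least $1/4$. Define
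$$\tau=\rho^2/m,\qquad \rho_1=3\sqrt{\tau d},\qquad \mathcal K_Z=\rho_1\mathcal C(Z)\cap F,\qquad \gamma_x=N(x,\tau P_F).$$
The ball $\mathcal B=\{g\in F:|g-x|\le2\sqrt{\tau d}\}$ has $\gamma_x$-measure at least $1-e^{-d/2}$. By (7), every $g\in\mathcal B$ satisfies $\operatorname{dist}(g,\mathcal K_Z)\le\rho_1$.

We will show that most $g\sim\gamma_x$ satisfy the constraints for some $Z$. For this we need a substitute for projection that does not concentrate measure too much.

**Lemma 7.** *For typical data satisfying (7), and for each integer $j\ge1$, there is a map $\pi_Z:\mathcal B\to(j+1)\mathcal K_Z$ such that*
$$|g-\pi_Z(g)|\le\operatorname{dist}(g,j\mathcal K_Z),\qquad \gamma_x(\pi_Z^{-1}\mathcal U)\le D\,\gamma_x(\mathcal U)$$
*for all $g\in\mathcal B$ and all measurable $\mathcal U$. Here $D=e^{Cm\lambda}$.*

**Proof.** On $F$, define the convex function
$$\psi(y)=\frac{d^{16}}2\sum_i\big(|\langle Z_i,y\rangle|-j\rho_1\beta_i\big)_+^2 .$$
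Let $y=\pi_Z(g)$ minimize $\frac12|g-y|^2+\psi(y)$ over $F$. Comparison with the nearest point of $j\mathcal K_Z$ gives
$$|g-y|^2+2\psi(y)\le\operatorname{dist}(g,j\mathcal K_Z)^2\le\rho_1^2 .$$
This proves the distance bound. It also shows that each constraint of $j\mathcal K_Z$ is violated by at most $\rho_1d^{-8}\le\rho_1\beta_i$, so $y\in(j+1)\mathcal K_Z$.

The inverse of $\pi_Z$ is the piecewise affine map $y\mapsto y+\nabla\psi(y)$. We bound its Jacobian at $y=\pi_Z(g)$, where $|y-x|\le2\rho_1$. By (7), a loose row that contributes to the Hessian of $\psi$ has $|\langle Z_i,y-x\rangle|\ge\rho_1\lambda^6/2$. If there were $m$ such rows, (T3) would give $m\lambda^{12}\le Cd$, which is false. There are also at most $m$ tight rows. So the Hessian has rank at most $2m$ and norm at most $Cd^{17}$, and the Jacobian is at most $e^{Cm\lambda}$.

It remains to compare Gaussian densities. By (7), some $x'\in\mathcal K_Z$ has $|x-x'|\le2\rho$. Convexity gives $\langle g-y,y-x'\rangle\ge\psi(y)-\psi(x')\ge0$. Hence
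$$|g-x|^2-|y-x|^2=|g-y|^2+2\langle g-y,y-x\rangle\ge|g-y|^2-4\rho|g-y|\ge-4\rho^2 .$$
The density of $\gamma_x$ at $g$ is therefore at most $e^{2\rho^2/\tau}=e^{2m}$ times its density at $y$. A change of variables finishes the proof. □

**Lemma 8.** *With probability at least $1-d^{-2}$ over $g\sim\gamma_x$, some data in $\mathcal A_b$ satisfy $|\langle Z_i,g\rangle|\le3\lambda^4\rho_1\beta_i$ for all rows $i$ of the block.*

**Proof.** Put $j_*=\lceil\lambda^4\rceil$ and $\theta_j=\frac14(2Dd^3)^{-j}$. For $j\le j_*$, we have $\theta_j\ge e^{-Cd/\lambda^5}\ge e^{-\Lambda}$. Call $g\in\mathcal B$ *$j$-good* if
$$\mu\{\operatorname{dist}(g,(2j+1)\mathcal K_Z)\le\kappa^j\rho_1\}\ge\theta_j .$$
Every point of $\mathcal B$ is 0-good. We show that, for $j<j_*$, all $j$-good points outside a set of $\gamma_x$-measure $d^{-3}$ are $(j+1)$-good.

Let $\pi_Z$ be the map of Lemma 7 for the integer $2j+1$, and let
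$$\mathcal U=\{y\in F:\mu\{y\in(2j+2)\mathcal K_Z\}<2\theta_{j+1}\}.$$
By Lemma 7 and Fubini's theorem,
$$\int\gamma_x(\pi_Z^{-1}\mathcal U)\,d\mu\le D\int\gamma_x\big(\mathcal U\cap(2j+2)\mathcal K_Z\big)\,d\mu\le2D\theta_{j+1}=d^{-3}\theta_j .$$
So $\mu\{\pi_Z(g)\in\mathcal U\}<\theta_j$ for all $g\in\mathcal B$ outside a set of measure $d^{-3}$.

Take a $j$-good point $g$ outside this set. Then some $Z$ gives a point $y=\pi_Z(g)\notin\mathcal U$ with $|g-y|\le\kappa^j\rho_1$. Now hold $y$ fixed and vary the data, denoting the new rows by $Z'$.

Since $y\notin\mathcal U$, we have $y\in(2j+2)\mathcal K_{Z'}$ on a set of $\mu$-measure at least $2\theta_{j+1}$. Apply (6) to the direction of $g-y$. Outside a set of measure $e^{-\Lambda}\le\theta_{j+1}$, the vector $g-y$ is within $\kappa|g-y|$ of $|g-y|\,\mathcal C(Z')\cap F$, which is contained in $\mathcal K_{Z'}$. Adding the two vectors shows that $g$ is $(j+1)$-good.

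Consequently, $g$ is $j_*$-good except with probability $e^{-d/2}+j_*d^{-3}\le d^{-2}$. Since $\kappa^{j_*}\le e^{-\lambda^2/2}$ and $|Z_i|\le C\sqrt d$, a $j_*$-good point satisfies, for some data in $\mathcal A_b$,
$$|\langle Z_i,g\rangle|\le(2j_*+1)\rho_1\beta_i+C\sqrt d\,e^{-\lambda^2/2}\rho_1\le3\lambda^4\rho_1\beta_i .$$
□

**Proof of Theorem 3.** Draw $x\sim N(0,P_E)$ and then $g\sim\gamma_x$. Neither law depends on the block. There are fewer than $d$ blocks, so by Lemmas 6 and 8, with probability $1-o(1)$ every block has data in $\mathcal A_b$ satisfying the bounds of Lemma 8 for this same $g$. Concatenating them gives a stream that has no forbidden rows and ends in $M_n$.

Our parameters satisfy $\rho_1=(3+o(1))\lambda^9\sqrt k$ and $\tau=(1+o(1))\lambda^{18}k/d\le1$. So $v=g/(2\sqrt d)$ satisfies, along this stream,
$$|\langle Z_i,v\rangle|\le5\lambda^{13}\sqrt{k/d}\;\beta_i .$$
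The right side is less than $\eta$ for all rows, and less than $d^{-7}$ for tight rows.

The law of $g$ is $N(0,\Sigma)$ with $\Sigma=P_E+\tau P_F$. We may therefore realize it as $g=\Sigma^{1/2}Z_0$. Since $P_E\preceq\Sigma^{1/2}\preceq\sqrt2\,I$ and $\dim E\ge d/9$, with probability $1-o(1)$ we have
$$|g|\le2\sqrt d,\qquad \langle g,Z_0\rangle\ge|P_EZ_0|^2\ge d/10 .$$
Thus $M_n$ admits $v$, and $\langle v,Z_0\rangle\ge\sqrt d/20$.

This holds for every choice of $G$ and boundary states that satisfies Lemma 3. The event in the theorem depends only on $(M_n,Z_0)$, and this pair has the same law under the forged stream as under the genuine one. □
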